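# Sampled Fictitious Play and a Converse to the Principle of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampled Fictitious Play (SFP) treats the variables of a discrete optimization problem as players with a common payoff. In general it can only be expected to find a Nash equilibrium, but Epelman, Ghate and Smith showed that a variant finds the global optimum when the players are the states of a finite-horizon dynamic program. We ask which other problems admit such a guarantee. We consider linear classes of objectives on a finite product set in which every action can be priced in proportion to its use, and in which an unused player has no effect. We prove that SFP with finite memory and exact best responses solves every problem in such a class that has a unique optimal outcome, from every start, if and only if the class is a limit of dynamic programs whose states are the players. No dynamics are assumed: the proof constructs the transition probabilities. If the players are consulted sequentially, as in a simulation, no limit is needed and a dichotomy holds. Either the class is exactly a dynamic program, or two players can be placed in a coordination game with a suboptimal equilibrium. When every player is always used, we also prove a stability theorem and a converse to the global optimality of policy gradient methods.

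## 1 Introduction

This paper shows that, among problems whose actions can be priced, the global optimality of best response learning characterizes dynamic programs and their limits. The problems have the form

$$\max\ u(y^1,\ldots,y^n)\quad\text{over}\quad y\in Y=Y^1\times\cdots\times Y^n, \tag{1}$$

where the sets $Y^i$ are finite and $u$ is typically the expected output of a simulation. Examples include decentralized control, control with aggregated or partially observed states, and the pricing of a product line.

Problem (1) can be read as a game in which player $i$ chooses $y^i$ and everyone receives $u(y)$. Fictitious Play approaches the Nash equilibria of such games [16], and so does Sampled Fictitious Play (SFP) with growing samples [13]. An equilibrium can be far from optimal, however, because an improvement may require two players to move together.

Epelman, Ghate and Smith [6] found a class of problems where this difficulty disappears. They took the players to be the states of a finite-horizon stochastic dynamic program and proved that a variant of SFP reaches an optimal policy almost surely. They attributed this to the principle of optimality, and proposed studying problems that are not dynamic programs next. Global convergence has since been proved for related methods on more general Markov decision processes [18]. When the players are the components of a vector of decisions, the guarantee in [8] is local optimality. Is there a second class of problems, unrelated to dynamic programming, on which best responses always find the optimum?

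We show that there is none, provided that the class is linear, that it allows a price on the use of each action, and that unused players have no effect. Under these assumptions, Theorem 4.1 states that the success of SFP, the principle of optimality, and being a limit of dynamic programs are equivalent. For sequential classes the representation is exact, and its failure is always witnessed by four profiles that differ in only two players. The theorem is analogous to the result that the greedy algorithm works for all weights precisely on matroids [5].

The main idea is to study the polytope of outcomes. Best responses always succeed exactly when each edge of this polytope is a move by one player. We show that this condition on edges determines every face. A separation argument then yields one conservation law for each player, and these laws become the flow equations of a dynamic program. The main difficulty is that a player may be used under some profiles and unused under others, as is usual for the states in [6]. The polytope is then degenerate, and counting the edges at a vertex does not give its dimension.

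Section 2 defines the problem classes, and Section 3 describes the algorithm. Section 4 contains the characterization and its corollaries. Section 5 proves an approximate version, and Section 6 gives examples. A detailed comparison with earlier work is left to Section 7.

## 2 Problem Formulation

Each of the $n\ge1$ players has at least two actions. Let $m=\sum_i|Y^i|$ and $D=m-n$. We write $(a,y^{-i})$ for the profile obtained from $y$ when player $i$ switches to $a$. Thus each profile has $D$ neighbors.

A *class* is a linear space $\mathcal U$ of real functions on $Y$ that contains the constants. Profiles $y$ and $z$ have the same *outcome*, written $y\sim z$, if $u(y)=u(z)$ for all $u\in\mathcal U$. The class is *priced* if it comes with *activity levels* $w_i:Y\to[0,\infty)$ that satisfy two conditions.

- **(P1)** For every $i$ and $a\in Y^i$, the function $x_{ia}(y)=w_i(y)\,\mathbf 1\{y^i=a\}$ belongs to $\mathcal U$.
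- **(P2)** If $w_i(y)=0$, then $(a,y^{-i})\sim y$ for every $a\in Y^i$.

Condition (P1) allows a reward or a charge for each unit of use of an action. Player $i$ is *active* at $y$ if $w_i(y)>0$. A player who is never active can be deleted, so we assume that there is none. Since $w_i=\sum_a x_{ia}\in\mathcal U$, a move by an inactive player changes no activity level. This gives two facts.

- **(F1)** If $z$ agrees with $y$ on the players active at $y$, then $z\sim y$.
- **(F2)** Whether $i$ is active does not depend on $y^i$.

A priced class is *sequential* if, for every $y$, the active players can be listed as $i_1,\ldots,i_k$ so that each $i_l$ is active at every profile that agrees with $y$ on $i_1,\ldots,i_{l-1}$. This holds trivially if all players are always active.

Simulations give sequential classes. Suppose that a simulator with an arbitrary hidden state consults players one at a time, and that player $i$ always answers $y^i$. Let $w_i(y)$ be the expected number of times that $i$ is consulted, assumed finite. Let $\mathcal U$ be spanned by the constants, the $x_{ia}$, and the expectations of any other statistics of a run. Then (P1) and (P2) hold. To obtain the required list, order the active players by the earliest step at which they are consulted with positive probability.

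A priced class is *staged* if each player is assigned a period and $w_i$ depends only on the actions of players from earlier periods. By (F1), listing the active players by period shows that a staged class is sequential.

A *dynamic program* on the players has states $1,\ldots,n$, action sets $Y^i$, an initial distribution $\mu$, and transition probabilities $p(i\mid j,b)$ with $\sum_i p(i\mid j,b)\le1$. The remaining probability ends the process, and we require that it ends almost surely under every policy $y\in Y$. This covers finite-horizon and discounted problems. The expected numbers of visits $d_i(y)$ are the unique solution of

$$d_i(y)=\mu_i+\sum_j d_j(y)\,p(i\mid j,y^j). \tag{2}$$

Rewards $r$ give the objective $V^r(y)=\sum_i d_i(y)\,r(i,y^i)$.

We say that $\mathcal U$ *is a dynamic program* if $\mathcal U=\{V^r:r\in\mathbb R^m\}$ for a single choice of $(\mu,p)$. It is a *limit of dynamic programs* if there is a single sequence $(\mu_k,p_k)$ such that every $u\in\mathcal U$ is the pointwise limit of the corresponding objectives for suitable rewards $r_k$. Neither definition permits additional states.

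Finally, fix $u$ in a priced class. Call action $a$ of player $i$ *optimal* if $x_{ia}>0$ at some maximizer of $u$. We say that $u$ obeys the *principle of optimality* if a profile maximizes $u$ whenever every player who has an optimal action plays one. This form of Bellman's principle [1] makes no reference to time.

## 3 Algorithm Description

### 3.1 Preliminaries: traps

A profile $y$ is a *trap* of $u$ if no maximizer can be reached from $y$ by one-player changes that never lower $u$. Changes that leave $u$ unchanged must be allowed. Even a dynamic program can have suboptimal Nash equilibria, sustained by poor actions in unvisited states.

In a priced class, a suboptimal profile $y$ is a *strict trap* if

$$u(a,z^{-i})<u(y)\quad\text{whenever } z\sim y,\ \ i\text{ is active at }y,\ \ a\ne y^i .$$

At a strict trap, each active player has $y^i$ as its unique best response, whatever the inactive players do. A strict trap is therefore a trap, and Fictitious Play started there never leaves its outcome.

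A *subgame* is a product of nonempty subsets of the action sets. A *square* is a subgame in which two players have two actions each and all other players have one. A square is *free* if every real function on its four profiles is the restriction of a member of $\mathcal U$. In particular, every $2\times2$ coordination game can be realized on a free square.

### 3.2 The asynchronous procedure

We use a version of SFP that keeps three features of [6]: finite memory, samples of size one, and asynchronous updates. It evaluates $u$ exactly, as in [13], since a general problem has no states from which to simulate.

**Sampled Fictitious Play with Memory $L$**

1. **Initialize:** Give each player a history, which is an arbitrary list of $L$ of its actions.
2. **Choose player:** Select a player $i$ uniformly at random.
3. **Best response:** Draw one action uniformly and independently from each other player's history. Find an action of $i$ that maximizes $u$ against these draws, breaking ties uniformly at random.
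4. **History update:** Append this action to the history of $i$, delete the oldest entry, and return to Step 2.

Random tie-breaking lets inactive players explore. We say that SFP *solves* $u$ if, for all initial histories, with probability one every profile that can be drawn from the histories is optimal from some iteration on.

There is also a payoff-based counterpart, in which a random player tries a random action and keeps it unless $u$ falls. This finite Markov chain reaches the optimum almost surely from every start exactly when $u$ has no trap. The characterization below therefore applies to it as well.

## 4 Characterization Results

**Theorem 4.1.** *Let $\mathcal U$ be a priced class and let $L\ge1$. The following are equivalent.*

- **(a)** *No member of $\mathcal U$ has a trap.*
- **(b)** *SFP with memory $L$ solves every member of $\mathcal U$ that has a unique optimal outcome.*
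- **(c)** *Every member of $\mathcal U$ obeys the principle of optimality.*
- **(d)** *$\mathcal U$ is a limit of dynamic programs.*

*If $\mathcal U$ is sequential, they are also equivalent to each of the following.*

- **(e)** *$\mathcal U$ is a dynamic program.*
- **(f)** *No square is free.*

*If $\mathcal U$ is staged and these conditions hold, the dynamic program can be chosen so that every transition leads to a later period.*

Lemma 4.2 translates (a) into a condition on the edges of a polytope. Lemmas 4.3 and 4.4 pass from edges to all faces. Lemmas 4.5–4.7 construct the dynamic program in the sequential case, and Lemmas 4.8 and 4.9 reduce the general case to that one. Lemma 4.10 produces the free square.

Let $g(y)\in\mathcal U^*$ be evaluation at $y$, and let $P=\operatorname{conv}g(Y)$. We write $u(\xi)$ for $\xi(u)$. The members of $\mathcal U$ are then exactly the affine functions on $P$, and $\dim\mathcal U=\dim P+1$.

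For a subgame $Z$, (F1) shows that $\operatorname{conv}g(Z)$ is the face of $P$ on which $x_{ia}=0$ for all $a\notin Z^i$. Taking $Z=\{y\}$ shows that the vertices of $P$ are exactly the outcomes.

A vertex *uses* $(i,a)$ if $x_{ia}>0$ there. It uses at most one action of each player. Two vertices *conflict* at $i$ if they use different actions of $i$. By (F1), distinct vertices have at least one conflict.

For a nonempty face $G$, let $S(G)$ be the set of pairs $(i,a)$ used by its vertices. Let $I(G)$ be the set of players that occur in $S(G)$, and put

$$D(G)=|S(G)|-|I(G)|.$$

A player is *contested* in $G$ if it has at least two actions in $S(G)$. By (F2), $D(P)=D$.

We use the following standard facts about polytopes [26].

- A vertex that does not maximize an affine function has a neighbor with a larger value.
- The vertices outside a given proper face induce a connected graph.
- A vertex and its neighbors affinely span the polytope.

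**Lemma 4.2.** *If the endpoints of every edge of $P$ have exactly one conflict, then (a) holds. Otherwise some $u\in\mathcal U$ with a unique optimal outcome has a strict trap.*

*Proof.* Assume the condition on edges, and let $y$ be suboptimal for $u$. Then $g(y)$ has a better neighbor $v'$. Let the inactive players adopt the actions used by $v'$, which leaves $u$ unchanged. Then let the one conflicting player switch. By (F1) the outcome is now $v'$. Repeating this reaches a maximizer.

Now let $[v,v']$ be an edge with at least two conflicts. Choose $u_0\in\mathcal U$ that is maximized exactly on this edge, and a pair $(i,a)$ used by $v'$ but not by $v$. For small $\eta>0$, the function $u_0+\eta x_{ia}$ has $v'$ as its unique best vertex and $v$ as its unique second best. A deviation by an active player from a profile with outcome $v$ gives an outcome that has exactly one conflict with $v$. That outcome is neither $v$ nor $v'$, so it is strictly worse than $v$. ∎

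**Lemma 4.3.** *Under (a), at most two players are contested in any two-dimensional face $H$.*

*Proof.* Suppose that $i$ has actions $a\ne a'$ in $S(H)$. The zero sets of $x_{ia}$ and $x_{ia'}$ are proper faces of the polygon $H$, and together they contain all its vertices. Hence $H$ has at most four vertices.

If it has four, these zero sets are opposite edges, and $i$ is a conflict on each of the other two edges. Every edge has only one conflict, so at most two players are contested.

Suppose that $H$ is a triangle with more than two contested players. Its three edges then have three different conflicts, say players $1,2,3$, and no other player is contested. Each of the three is inactive at the vertex opposite its edge, since otherwise it would be a conflict on a second edge. We can therefore name the actions so that the vertices are

$$(*,0,1),\qquad(1,*,0),\qquad(0,1,*), \tag{3}$$

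where $*$ marks an inactive player. Consider the subgame in which these three players choose from $\{0,1\}$ and all other players are fixed consistently with $S(H)$.

The outcomes (3) account for six of its eight profiles. The other two are $000$ and $111$, and (F2) shows that all three players are active at both. The face of this subgame thus has five vertices, of which exactly two lie outside $H$. These two must be adjacent. They have three conflicts, which contradicts Lemma 4.2. ∎

The next lemma is the central step.

**Lemma 4.4.** *Under (a), every nonempty face $G$ has the following properties.*

1. *$\dim G=D(G)$.*
2. *If $(i,y^i)\in S(G)$ for every $i\in I(G)$, then $g(y)\in G$.*
3. *If $\dim G\ge1$, every facet of $G$ is the zero set in $G$ of some $x_{ia}$ with $i$ contested in $G$.*

*Proof.* We use induction on $k=\dim G$. For $k=0$ the claims follow from (F1).

Let $k\ge1$, let $G'$ be a facet of $G$, and put $\Lambda=S(G)\setminus S(G')$. For $(i,a)\in\Lambda$, the zero set of $x_{ia}$ in $G$ is a proper face containing $G'$, so it equals $G'$. Hence every vertex of $G$ outside $G'$ uses every pair in $\Lambda$. In particular, these pairs belong to distinct players. We claim that exactly one of these players is in $I(G')$.

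*There is at least one.* Take a vertex $g(y)$ of $G$ outside $G'$. By (F1), we may assume that the players of $I(G')$ who are inactive at $y$ play actions in $S(G')$. By property 2 for $G'$, some $i\in I(G')$ has $(i,y^i)\notin S(G')$. This player is active at $y$, so $(i,y^i)\in\Lambda$.

*There is at most one.* Suppose that $(i,a),(j,b)\in\Lambda$ with distinct $i,j\in I(G')$. Every vertex of $G'$ has a neighbor in $G\setminus G'$, and that neighbor uses both pairs. Since an edge has only one conflict, $i$ and $j$ are never both active at a vertex of $G'$. The function

$$\frac{w_i}{\max_{G'}w_i}+\frac{w_j}{\max_{G'}w_j}$$

therefore has maximum $1$ on $G'$. At each maximizing vertex exactly one of $i,j$ is active, and both cases occur. The maximizing face has a connected graph. It thus contains an edge with $i$ active only at one end and $j$ active only at the other. The conflict on this edge is a third player $l$.

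This edge lies in a two-dimensional face $H$ of $G$ that is not contained in $G'$, because the two-dimensional faces of $G$ through an edge affinely span $G$. The face $H$ has a vertex outside $G'$, which uses $(i,a)$ and $(j,b)$. So $i$, $j$ and $l$ are all contested in $H$, contrary to Lemma 4.3. The claim follows.

Call the unique pair in $\Lambda$ whose player lies in $I(G')$ the *label* of $G'$. Its player is contested in $G$, which proves property 3. Each other pair in $\Lambda$ adds one action and one new player. Hence $D(G)=D(G')+1=k$, which is property 1.

It follows that at most $k$ players are contested in $G$. But $G$ has at least $k+1$ facets. So two facets have labels $(i,a)$ and $(i,a')$ with the same player, and $a\ne a'$ because a label determines its facet. Let $y$ be as in property 2. Then $y^i$ differs from one of these actions, say $a$. If $G'$ is the facet labelled $(i,a)$, then $(j,y^j)\in S(G')$ for every $j\in I(G')$. By induction, $g(y)\in G'\subset G$. ∎

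**Lemma 4.5.** *Under (a), the following hold.*

1. *Every nonnegative member of $\mathcal U$ is a nonnegative combination of the $x_{ia}$. These functions span $\mathcal U$, and $\dim\mathcal U=D+1$.*
2. *If $\xi\in\mathcal U^*$ and all $x_{ia}(\xi)\ge0$, then $\xi$ is a nonnegative multiple of a point of $P$.*
3. *If $u\in\mathcal U$ is nonnegative on a nonempty face $G$, then on $G$ it equals a nonnegative combination of the constant $1$ and the $x_{ia}$ with $i$ contested in $G$.*

*Proof.* By Lemma 4.4, $\dim P=D\ge1$, and every facet of the cone over $P$ is defined by an inequality $x_{ia}\ge0$. This gives part 2. Farkas' lemma then gives the first assertion of part 1, and every member of $\mathcal U$ is a difference of two nonnegative members. Part 3 is the affine form of Farkas' lemma applied to the facet description of $G$. It is trivial if $G$ is a point. ∎

We now derive a conservation law for each player. For $j\ne i$, say that $(j,b)$ *calls* $i$ if $i$ is active at every profile where $x_{jb}>0$.

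**Lemma 4.6.** *Under (a), there are nonnegative numbers $\nu_i$ and $q(i\mid j,b)$ such that*

$$w_i=\nu_i+\sum_{j,b}q(i\mid j,b)\,x_{jb}\quad\text{on }Y,\qquad i=1,\ldots,n. \tag{4}$$

*They can be chosen so that $\nu_i>0$ if $i$ is always active, and $q(i\mid j,b)>0$ if $(j,b)$ calls $i$.*

*Proof.* Fix $i$. We first find an identity

$$\sum_a c_a x_{ia}=\nu+\sum_{j\ne i}\sum_b\beta_{jb}x_{jb},\qquad c_a>0,\quad \nu,\beta_{jb}\ge0. \tag{5}$$

Let $C\subset\mathcal U$ be the cone generated by the functions $x_{ia}$, the constant $-1$, and the functions $-x_{jb}$ with $j\ne i$. It suffices to show that $-x_{ia}\in C$ for every $a$, since adding the resulting identities gives (5).

Suppose that this fails for some $a$. By Farkas' lemma there is $\xi\in\mathcal U^*$ that is nonnegative on $C$ and has $x_{ia}(\xi)>0$. Choose $y$ at which $i$ is active. For $a'\in Y^i$ put $y_{a'}=(a',y^{-i})$ and $\theta_{a'}=x_{ia'}(\xi)/w_i(y_{a'})\ge0$. The denominator is positive by (F2). Define

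$$\psi=-\xi+\sum_{a'}\theta_{a'}\,g(y_{a'}).$$

Then $x_{ia'}(\psi)=0$ for all $a'$, and $x_{jb}(\psi)\ge\theta_a x_{jb}(y_a)$ for all $j\ne i$ and all $b$. The value of $\psi$ on the constant $1$ is at least $\theta_a>0$.

By Lemma 4.5, $\psi$ is a positive multiple of a point of the face $G=\{w_i=0\}$. So $G$ is nonempty, and $S(G)$ contains every pair used at $y_a$ except $(i,a)$. Move the players of $I(G)$ who are inactive at $y_a$ to actions in $S(G)$. Since $i\notin I(G)$, Lemma 4.4 gives $g(y_a)\in G$. But $i$ is active at $y_a$. This contradiction proves (5).

Next let $f$ be the constant $1$ if $i$ is always active, or a function $x_{jb}$ such that $(j,b)$ calls $i$. Then $w_i-\eta f\ge0$ for small $\eta>0$. By Lemma 4.5, $w_i$ equals $\eta f$ plus a nonnegative combination of the functions $x$. Add a small multiple of this identity to (5), moving the terms of player $i$ to the left. This makes the coefficient of $f$ positive and keeps all $c_a$ positive. Do this for every such $f$.

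Finally, scale the identity so that all $c_a\le1$, and set $q(i\mid i,a)=1-c_a$. ∎

**Lemma 4.7.** *If $\mathcal U$ is sequential and (a) holds, then $\mathcal U$ is a dynamic program with $d_i(y)=h_iw_i(y)$ for constants $h_i>0$. If $\mathcal U$ is staged, all transitions can be made to lead to later periods.*

*Proof.* Let $\bar x$ and $\bar w$ be the averages of $x$ and $w$ over $Y$. All their entries are positive. Given identities of the form (4), define

$$Q_{ji}=\sum_b\frac{\bar x_{jb}}{\bar w_j}\,q(i\mid j,b).$$

In row vector notation, $\bar w=\nu+\bar wQ$. We first arrange that $Q^k\to0$.

In the sequential case, take (4) from Lemma 4.6. Let $i_1,\ldots,i_k$ be the sequential list of a profile $y$. Suppose that $i_l$ is not always active, so that the face $G=\{w_{i_l}=0\}$ is nonempty. If no pair $(i_s,y^{i_s})$ with $s<l$ calls $i_l$, then all these pairs lie in $S(G)$. By Lemma 4.4 they extend to a profile at which $i_l$ is inactive, contrary to the definition of the list. So each $i_l$ either has $\nu_{i_l}>0$ or is called by an action of an earlier player.

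Every player occurs in some list. Hence every player can be reached from the support of $\nu$ along positive entries of $Q$, and $\sum_{k<n}\nu Q^k$ is strictly positive. Also $\sum_{k\ge0}\nu Q^k\le\bar w$, so $\nu Q^k\to0$. Together these facts give $Q^k\to0$.

In the staged case we choose (4) differently. Fix the actions of all players whose period is not earlier than that of $i$, and apply part 3 of Lemma 4.5 to $w_i$ on this subgame. The result has the form (4) and involves only earlier players on the right. Neither side depends on the fixed actions, so the identity holds on all of $Y$. The matrix $Q$ is now nilpotent.

It remains to turn $q$ into probabilities. The linear relations among the $m+1$ functions $1,x_{jb}$ form a space of dimension $(m+1)-(D+1)=n$. Combining the identities (4) with weights $h_i$ gives

$$\sum_{j,b}\Big(h_j-\sum_i q(i\mid j,b)h_i\Big)x_{jb}=\sum_i h_i\nu_i. \tag{6}$$

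If all the coefficients on the left vanish, averaging over $b$ with weights $\bar x_{jb}/\bar w_j$ gives $(I-Q)h=0$, so $h=0$. Thus the $n$ identities are independent, and every relation has the form (6).

Apply Lemma 4.5 to $1-\eta\sum_{j,b}x_{jb}$ for small $\eta>0$. This gives a relation $\sum\tau_{jb}x_{jb}=1$ with all $\tau_{jb}>0$. Hence some $h$ satisfies

$$h_j-\sum_i q(i\mid j,b)h_i=\tau_{jb},\qquad\sum_i h_i\nu_i=1.$$

The same averaging shows that $(I-Q)h$ is strictly positive. Since $(I-Q)^{-1}=\sum_kQ^k$, so is $h$. Put

$$\mu_i=h_i\nu_i,\qquad p(i\mid j,b)=q(i\mid j,b)\,h_i/h_j .$$

Then $\mu$ is a distribution, and $\sum_i p(i\mid j,b)=1-\tau_{jb}/h_j<1$. Multiplying (4) by $h_i$ shows that $h_iw_i(y)$ solves (2), so it equals $d_i(y)$. Finally, $V^r=\sum_{i,a}h_i\,r(i,a)\,x_{ia}$, and these functions make up $\mathcal U$ by Lemma 4.5. ∎

**Lemma 4.8.** *Let $\mathcal U$ be a priced class in which all players are always active. Then $\dim\mathcal U\ge D+1$. If equality holds, then for all $u\in\mathcal U$ and $y\in Y$,*

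$$u=u(y)+\sum_i\sum_{a\ne y^i}\frac{u(a,y^{-i})-u(y)}{w_i(a,y^{-i})}\,x_{ia}, \tag{7}$$

*every pure Nash equilibrium is optimal, and $\mathcal U$ is a dynamic program.*

*Proof.* Evaluating at $y$ and its $D$ neighbors shows that the constant $1$ and the $D$ functions $x_{ia}$ with $a\ne y^i$ are independent. If they form a basis, the same evaluations give the coefficients in (7). At a Nash equilibrium the coefficients of the $x_{ia}$ are nonpositive, so the equilibrium is optimal. Every maximal sequence of strict one-player improvements ends at an equilibrium. Thus (a) holds, and Lemma 4.7 applies. ∎

**Lemma 4.9.** *For every priced class, (a) implies (d).*

*Proof.* Let $\pi=(\pi_1,\ldots,\pi_n)$ consist of strictly positive distributions on the action sets. On the $D$-dimensional affine hull of $P$, consider the equations

$$x_{ia}(\xi)=\pi_i(a)\,w_i(\xi)\quad\text{for all }i,a. \tag{8}$$

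One equation for each player is redundant, so this is a square system. We claim that it has a unique solution, and that the solution lies in the relative interior of $P$.

Suppose that $\xi\in P$ solves (8), and let $G$ be the smallest face containing $\xi$. Then $S(G)$ contains all actions of all players in $I(G)$, so $G=P$ by Lemma 4.4. Thus no solution lies on the relative boundary of $P$. A line of solutions through $\xi$ would meet that boundary. Hence the solution is unique and the system is nonsingular.

The set of strictly positive $\pi$ for which (8) has a solution in $P$ is therefore open. It is relatively closed because $P$ is compact. It is nonempty because any relative interior point determines such a $\pi$. The claim follows by connectedness.

For $0<\eta<1$, let $g_\eta(y)$ be the solution for $\pi_i(a)=(1-\eta)\mathbf 1\{a=y^i\}+\eta/|Y^i|$. Put $\mathcal U_\eta=\{u\circ g_\eta:u\in\mathcal U\}$. By (8),

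$$\Big(x_{ia}-\frac{\eta}{|Y^i|}w_i\Big)(g_\eta(y))=(1-\eta)\,w_i(g_\eta(y))\,\mathbf 1\{y^i=a\}.$$

So $\mathcal U_\eta$ is a priced class in which all players are always active. Its dimension is at most $D+1$, and Lemma 4.8 shows that it is a dynamic program.

As $\eta\to0$, every limit point of $g_\eta(y)$ lies in $P$ and has $x_{ia}=0$ for all $a\ne y^i$. The only such point is $g(y)$. Hence $u\circ g_\eta\to u$ for every $u\in\mathcal U$. ∎

**Lemma 4.10.** *If $\mathcal U$ is sequential and (a) fails, then some square is free.*

*Proof.* Among the edges with at least two conflicts, choose one with the smallest number $k$ of conflicts. Restrict the conflicting players to their two actions, and fix all other players consistently with both endpoints. Identify this subgame with $\{0,1\}^k$, so that the endpoints are $g(\mathbf 0)$ and $g(\mathbf 1)$. All $k$ players are active at both. Let $e_1,\ldots,e_k$ be the unit vectors, and let $A$ be the affine hull of $g(\mathbf 0),g(e_1),\ldots,g(e_k)$.

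Every $z\ne\mathbf 1$ lies in a smaller subgame obtained by fixing one coordinate at $0$. By minimality of $k$, each edge of the face of that subgame has exactly one conflict. By (F1), the neighbors of $g(\mathbf 0)$ in that face are among the $g(e_j)$. Hence $g(z)\in A$.

We show that $g(\mathbf 1)\notin A$. Otherwise

$$g(\mathbf 1)-g(\mathbf 0)=\sum_j\lambda_j\big(g(e_j)-g(\mathbf 0)\big),$$

and applying $x_{j1}$ shows that every $\lambda_j>0$. Now apply a function that is maximized exactly on the chosen edge. The left side is zero. The right side is negative, since no $g(e_j)$ is an endpoint. This is a contradiction.

Let $i$ and $j$ be the first two conflicting players in the sequential list of $\mathbf 0$. Within the subgame, $i$ is always active, and $j$ is active whenever $i$ plays $0$. Consider the square obtained from $\mathbf 1$ by varying $i$ and $j$. Using (F2), both players are active at all four profiles, so the four outcomes are distinct. The three other than $g(\mathbf 1)$ lie in $A$, and they are affinely independent because they are distinct vertices. The fourth lies outside $A$. The four points are thus affinely independent, which means that the square is free. ∎

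*Proof of Theorem 4.1.*

**(a) ⇒ (b).** Let $u$ have a unique optimal outcome. Call the histories *settled* if each player active in that outcome has only its optimal action in its history. Every profile drawn from settled histories is optimal. Settled histories remain settled, because the best responses of these players are unique. Since SFP is a finite Markov chain, it suffices to show that settled histories can be reached from any histories.

From any profile there is a sequence of one-player best responses that ends at a maximizer. Indeed, follow a path as in (a) until the first profile that is not a Nash equilibrium. All earlier steps are best responses. At that profile take a strictly improving best response, and start again.

Now choose a profile that can be drawn from the current histories. With positive probability, the selections, draws and tie-breaks follow such a sequence from it. The current profile of the sequence can always be drawn, since each new action is appended to its player's history. Once a maximizer is reached, let each active player respond to it $L$ times. The histories are then settled.

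**(b) ⇒ (a).** If (a) fails, fill the histories with the strict trap of Lemma 4.2. The histories of its active players never change.

**(a) ⇔ (c).** Condition (c) is property 2 of Lemma 4.4 for all faces, so (a) implies it. Conversely, suppose that an edge $[v,v']$ has conflicts at $i$ and $j$. Take a profile with outcome $v$ in which the inactive players follow $v'$ where possible, and switch $i$ to its action in $v'$. By (c), the new outcome lies on the edge. It is not $v$ because of the action of $i$, and it is not $v'$ because of the action of $j$. So there is no such edge, and Lemma 4.2 gives (a).

**(a) ⇔ (d).** One direction is Lemma 4.9. For the other, we use the policy improvement theorem [21]. If a policy of a dynamic program is not optimal from every state, then some change at a single state raises the value of that state and lowers the value of none. Repeating such changes shows that no objective $V^r$ has a trap.

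If (a) fails, some $u\in\mathcal U$ has a strict trap $y$. Every function sufficiently close to $u$ is lowered by each one-player move out of the set $\{z:z\sim y\}$, and has no maximizer in that set. Every such function therefore has a trap, so (d) fails.

**The sequential case.** Lemma 4.7 gives (a) ⇒ (e) and the assertion about periods, and (e) ⇒ (d) is immediate. Lemma 4.10 gives (f) ⇒ (a). Finally, the face of a free square is a tetrahedron, and both players are active at all its vertices. A diagonal of the square is then an edge with two conflicts, so (a) fails. ∎

The first corollary applies the theorem to a single objective.

**Corollary 4.11.** *Suppose that $\mathcal U=\operatorname{span}\{1,u_0,x_{ia}\}$ is a sequential priced class. Then $u_0+\sum r_{ia}x_{ia}$ is free of traps for every $r\in\mathbb R^m$ if and only if $\mathcal U$ is a dynamic program.*

*Proof.* The "if" part follows from Theorem 4.1. Suppose that $\mathcal U$ is not a dynamic program, and take a free square. Let $\mathcal U_0=\operatorname{span}\{1,x_{ia}\}$. We claim that some member of $u_0+\mathcal U_0$ vanishes on one diagonal of the square and takes two different positive values on the other.

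This is clear if $\mathcal U_0$ restricts onto $\mathbb R^4$. Otherwise its restriction is a hyperplane $\{f:\lambda\cdot f=0\}$, and we may assume that $\lambda\cdot u_0>0$. Each of the four actions of the two players has a function $x_{ia}$ that is positive on one side of the square and zero on the opposite side. Hence $\lambda$ is positive on one diagonal and negative on the other. Choose $f$ with two different positive values on the first diagonal and zeros on the second, and scale it so that $\lambda\cdot f=\lambda\cdot u_0$. This proves the claim.

Now charge a large price for every action outside the square, so that all other outcomes have negative value. The best and second best outcomes have two conflicts, so the latter is a strict trap as in Lemma 4.2. Removing the additive constant does not affect this. ∎

The second corollary shows that a class without traps can be solved with very few evaluations.

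**Corollary 4.12.** *In a priced class satisfying (a), a maximizer of any $u\in\mathcal U$ can be found from the exact values of $u$ and $w$ at $D+1$ adaptively chosen profiles, by solving one linear program with $D+1$ variables and $m+1$ constraints.*

*Proof.* Start with any subgame $Z_0=\{y_0\}$. We add one action at a time, keeping $g(y_0),\ldots,g(y_k)$ an affine basis of $G_k=\operatorname{conv}g(Z_k)$.

If $Z_k\ne Y$, some $i\in I(G_k)$ has an action $a\notin Z_k^i$. Otherwise (F1) would give $G_k=P$, so that every player lies in $I(G_k)$ and $Z_k=Y$. Since $w_i$ is affine, $i$ is active at some $y_l$ with $l\le k$. Add $a$ to the subgame and put $y_{k+1}=(a,y_l^{-i})$. The function $x_{ia}$ vanishes on $G_k$ and is positive at $y_{k+1}$. Also $\dim G_{k+1}\le k+1$ by Lemma 4.4. So we again have an affine basis.

After $D$ steps, maximize $\sum_k\lambda_ku(y_k)$ subject to $\sum_k\lambda_k=1$ and $\sum_k\lambda_kx_{ia}(y_k)\ge0$ for all $i,a$. By Lemma 4.5 the feasible set is an affine copy of $P$. The pairs used by an optimal vertex give an optimal profile. ∎

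When Nash equilibria themselves are required to be optimal, a dimension count can replace the assumption of prices.

**Corollary 4.13.** *Let $\mathcal U$ be a class, not assumed to be priced, in which distinct profiles have distinct outcomes. Suppose that every pure Nash equilibrium of every $u\in\mathcal U$ is optimal. Then $\dim\mathcal U\le D+1$, with equality if and only if $\mathcal U$ is a dynamic program.*

*Proof.* By Farkas' lemma, $P-g(y)$ lies in the cone generated by the $D$ vectors $g(a,y^{-i})-g(y)$. This gives the bound.

Under equality these vectors are independent for every $y$. Then every $g(y)$ is a vertex, and its edges lead exactly to the outcomes of the $D$ neighbors of $y$. Thus $P$ is simple and has the graph of the product of the simplices on $Y^1,\ldots,Y^n$. An isomorphism between the graphs of two simple polytopes extends to their face lattices [4, 11]. So $\{g(y):y^i\ne a\}$ is the vertex set of a facet. Let $x_{ia}\ge0$ define this facet, and put $w_i=\sum_ax_{ia}$. The class is now priced with all players always active, and Lemma 4.8 applies.

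Conversely, a dynamic program that distinguishes all profiles visits every state with positive probability under every policy. It is priced by $w_i=d_i$, and it has dimension $D+1$ by Lemma 4.5. ∎

The last corollary concerns randomized stationary policies $\pi$, which range over the product $\Pi$ of the simplices on the action sets.

**Corollary 4.14.** *Let $\mathcal V$ be a linear space of continuously differentiable functions on $\Pi$. Suppose that it contains the constants and the functions $x_{ia}(\pi)=w_i(\pi)\pi_i(a)$, where each $w_i$ is strictly positive on $\Pi$. If every local maximum of every member of $\mathcal V$ is global, then $\mathcal V$ is the set of objectives of a single dynamic program under randomized stationary policies.*

*Proof.* Fix a pure profile $y$, and let $f=\sum_i\sum_{a\ne y^i}x_{ia}$. Then $f(\pi)\ge c\|\pi-y\|$ for some $c>0$. Suppose that $u\in\mathcal V$ has value zero and derivative zero at $y$. For every $\eta>0$, both $u-\eta f$ and $-u-\eta f$ have a local maximum at $y$. These maxima are global, so $|u|\le\eta f$ everywhere, and hence $u=0$. It follows that $\dim\mathcal V\le D+1$.

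By Lemma 4.8, the restriction of $\mathcal V$ to $Y$ has dimension exactly $D+1$ and is a dynamic program. In particular, restriction to $Y$ is injective. The identities (4), and the expansion of each $u$ in the $x_{ia}$, therefore hold on all of $\Pi$. With the constants of Lemma 4.7, they say that $h_iw_i(\pi)$ is the expected number of visits to $i$ under $\pi$, and that $u(\pi)$ is an expected total reward. ∎

## 5 Stability Results

We next show that if all equilibria are nearly optimal, the problem is close to a dynamic program. In this section all players are always active, with

$$w_i(y)\ge\kappa>0,\qquad\sum_iw_i(y)\le W\qquad\text{for all }i,y.$$

Write $x(y)=(x_{ia}(y))\in\mathbb R^m$ and $u_r(y)=r\cdot x(y)$. Let $\Delta$ be the supremum of $\max u_r-u_r(y)$ over all $r\in[-1,1]^m$ and all pure Nash equilibria $y$ of $u_r$.

Call activity levels $\tilde w$ *Markov* if $\tilde w_i=d_i/h_i$ for some dynamic program and constants $h_i>0$. Put $\rho(\tilde w)=\max_y\|w(y)-\tilde w(y)\|_1$.

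**Theorem 5.1.** *Under these assumptions, if $\Delta<\kappa^2/(5W)$, there are Markov activity levels with $\rho(\tilde w)\le5W\Delta/\kappa$. Conversely, if Markov activity levels satisfy $\rho(\tilde w)\le\kappa/2$, then $\Delta\le8W\rho(\tilde w)/\kappa$.*

*Proof.* Fix $y_0$. Let $A\subset\mathbb R^m$ be the affine hull of the vectors $x(\cdot)$ at $y_0$ and its $D$ neighbors. Every $r\in[-1,1]^m$ that is orthogonal to the directions of $A$ makes $y_0$ an equilibrium. Hence $r\cdot(x(y)-x(y_0))\le\Delta$ for all such $r$ and all $y$. By duality of the $\ell_1$ and $\ell_\infty$ norms, there are points $\xi(y)\in A$ with $\|\xi(y)-x(y)\|_1\le\Delta$.

Fix $y$, and let $N$ be the projection onto the $D$ coordinates $(i,a)$ with $a\ne y^i$. Let $E$ be the $m\times D$ matrix with columns

$$\frac{\xi(a,y^{-i})-\xi(y)}{w_i(a,y^{-i})},\qquad a\ne y^i.$$

If $\xi$ were replaced by $x$, then $NE$ would be the identity. Since $\Delta<\kappa/5\le W/5$, the operator norms induced by $\ell_1$ satisfy

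$$\|NE-I\|\le\frac{2\Delta}{\kappa}\le\frac25,\qquad\|E\|\le\frac{2W+2\Delta}{\kappa}\le\frac{12W}{5\kappa}.$$

Define $\tilde x(y)=\xi(y)-E(NE)^{-1}N\xi(y)$. This point lies in $A$, and $N\tilde x(y)=0$. Since $\|N\xi(y)\|_1\le\Delta$,

$$\|\tilde x(y)-x(y)\|_1\le\Delta+\frac{12W}{5\kappa}\cdot\frac53\,\Delta\le\frac{5W\Delta}{\kappa}<\kappa.$$

The numbers $\tilde w_i(y)=\tilde x_{i,y^i}(y)$ are therefore positive. The class spanned by $1$ and the $\tilde x_{ia}$ is priced by $\tilde w$. Its dimension is at most $D+1$, because all $\tilde x(y)$ lie in $A$. Lemmas 4.8 and 4.7 show that $\tilde w$ is Markov.

For the converse, let $\rho=\rho(\tilde w)\le\kappa/2$. Then $\tilde w_i\ge\kappa/2$ and $\sum_i\tilde w_i\le3W/2$. The objectives $\tilde u_r$ defined from $\tilde w$ form a dynamic program, so (7) holds for them by Lemmas 4.5 and 4.8. If $y$ is an equilibrium of $u_r$, no one-player deviation raises $\tilde u_r$ by more than $2\rho$. By (7),

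$$\max\tilde u_r-\tilde u_r(y)\le\frac{4\rho}{\kappa}\cdot\frac{3W}{2}=\frac{6W\rho}{\kappa}.$$

Returning to $u_r$ adds at most $2\rho\le2W\rho/\kappa$. ∎

## 6 Examples

### 6.1 Hidden information

Three players with actions in $\{0,1\}$ belong to three successive periods. The first two are always consulted, and the second does not observe the first. Take the class spanned by the $x_{ia}$.

If the third player is consulted exactly when $y^1=y^2$, then every square of the first two players is free. Rewarding the third player places them in a coordination game.

If instead the third player is consulted with probability $(y^1+y^2)/2$, the class is a dynamic program. That program starts in state $1$ or state $2$ with equal probability. In either state, action $1$ leads to state $3$ and action $0$ ends the process. The simulator's own sequence of players is not a controlled Markov chain. Thus Theorem 4.1 recovers the objectives, but need not recover the original trajectories.

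### 6.2 Pricing a product line

Player $i$ selects a price level $a$, which gives product $i$ an attraction $v_{ia}>0$. Its logit market share is $w_i(y)=v_{i,y^i}/(1+\sum_jv_{j,y^j})$. The $n$ independent relations

$$\sum_a x_{ia}/v_{ia}+\sum_{j,b}x_{jb}=1$$

show that the class of profit functions has dimension at most $D+1$. By Lemma 4.8, this static problem is a dynamic program. This agrees with the known Markov chain representation of logit choice [3].

### 6.3 Average reward on a circle

Three states lie on a circle. Action $0$ moves clockwise and action $1$ moves counterclockwise. Every policy has exactly one cycle. Let $w_i$ be the long-run frequency of state $i$, and take all average reward objectives. The outcomes are the three in (3), together with $000$ and $111$.

This priced class is a limit of discounted programs, so it has no traps. It is not a dynamic program in the sense of Section 2. A state with $\mu_i>0$ can affect the outcome at every profile, whereas here each player is sometimes inactive. The limit in (d) is therefore needed.

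Now enlarge the class to all functions of the five outcomes. The function equal to $2$ at $111$, to $1$ at $000$ and to $0$ elsewhere has a trap. No square is free, since each contains two profiles with the same outcome. So the equivalence with (f) also needs the sequential assumption.

### 6.4 A class without prices

Let $Y=\{-1,1\}^3$ and $\mathcal U=\operatorname{span}\{1,y^1y^2,y^1y^3,y^2y^3\}$. There are four outcomes, and from any profile each of the other three is one move away. Every pure equilibrium is therefore optimal.

On the subgame $y^3=1$, however, $y^1y^2+\tfrac12y^1y^3$ has a strict suboptimal equilibrium, and so does every nearby function. A subgame of a dynamic program is again a dynamic program, so $\mathcal U$ is not a limit of dynamic programs. Hence prices cannot be dropped from Theorem 4.1, and distinctness of outcomes cannot be dropped from Corollary 4.13.

## 7 Discussion and Conclusions

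Epelman, Ghate and Smith [6] showed that dynamic programming structure is sufficient for a form of fictitious play to find the global optimum. We have shown that, for priced classes and the procedure of Section 3, this structure is also necessary. The necessity is exact for sequential classes and holds up to limits in general. The result concerns methods that stay at strict traps. Methods that keep trying joint deviations, such as safe experimentation [15], can escape them.

The closest earlier work is the theory of Leontief substitution systems. The vertices and faces of the polytopes defined by equations such as (2) were described by Veinott [23] and by Provan and Billera [20]. In the other direction, the theory of hidden Minkowski matrices [17] and its extension to grids [7] connect linear programs over combinatorial cubes and products of simplices with Leontief systems. When all players are always active, the step from that shape of polytope to flow equations should therefore be regarded as known in substance. The main new part here is the treatment of players who can be inactive. Lemma 4.4 derives the dimension and all faces of a degenerate polytope from its edges, and Lemmas 4.6–4.10 obtain the representation and the two-player obstruction in that setting.

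Several tools are borrowed. The link between exact local search and polytope edges in Lemma 4.2 is classical [22]. The rescaling in Lemma 4.7 is the similarity transformation used by Veinott [24]. The absorption argument for SFP follows the pattern of Young's analysis of adaptive play [25]. Identity (7) and the second half of Theorem 5.1 are forms of the performance difference argument of Kakade and Langford [10].

Other characterizations answer different questions. Karp and Held [12] ask when a discrete problem can be represented as a dynamic program with a state space chosen for the purpose. Here the states must be the given players. Lauritzen and Nilsson [14] give a graphical condition on influence diagrams under which updating one decision rule at a time finds the optimum, and Parmentier et al. [19] characterize that condition through convexity. Their condition concerns a diagram with arbitrary probabilities, whereas ours concerns one fixed system and assumes no diagram. Bhandari and Russo [2] give sufficient conditions for policy gradient objectives to have no suboptimal stationary points. Corollary 4.14 is a converse for tabular policies with all players always active. In form, Corollary 4.11 is closest to the theorem that local improvement works at all prices exactly for gross substitutes valuations [9].

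Two questions remain open. The first is whether Theorem 5.1 has a useful counterpart when activity levels can vanish. The second is which priced classes have no traps when two players may move together. An answer to the latter would identify the problems beyond dynamic programming on which a pairwise version of SFP can be globally optimal.
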